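# Why Nonaffine Level Functions Are Needed: A Lower Bound for All Scalings of the Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exact level function method of Xu treats a quasiconvex program by repeatedly minimizing the maximum of the level functions found so far. An affine level function built from a gradient or a lower subgradient is determined up to a positive weight. We prove that no choice of the weights makes the method polynomial, provided that all level functions are kept and each weight is fixed when its function is added. For large $n$ and every deterministic rule, which may also select the starting point and break ties, there is a quasiconvex function on $[0,1]^n$, 1-Lipschitz in the maximum norm, on which the error exceeds $1/2000$ for $2^{c\sqrt n}$ iterations. On the same functions, an explicit nonaffine level function reaches this accuracy in $O(\sqrt n)$ iterations. It uses the same oracle, the target accuracy, and a ball containing the level sets. We also give weights for which $2^{O(n)}\log(1/\epsilon)$ iterations suffice on Lipschitz problems.

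**Key Words.** Level functions, quasiconvex functions, central cutting plane methods, lower complexity bounds.

## 1. Introduction

Xu (Ref. 1) carried the cutting plane method (Ref. 2) over to quasiconvex programming by replacing support functions with level functions. His exact method moves to a minimizer of the maximum of the level functions. He proved that it converges, but obtained no iteration bound. For a projected variant, modeled on the level method (Ref. 3), he proved a bound of order $M^2d^2\epsilon^{-2}$, where $M$ is a Lipschitz constant and $d$ is the diameter of the feasible set.

Ref. 1 also asks why nonaffine level functions are needed, since affine ones always exist. The answer given there is convenience. Affine level functions already leave considerable freedom, because each may be multiplied by any positive weight. Normalizing to unit Euclidean length gives Algorithm 3.2 of Ref. 1, which uses the largest inscribed ball as in Refs. 4–5. Mehrotra and Papp (Ref. 6) treat the analogous weight in their method as a parameter to be chosen for each cut, and report that it has a considerable effect. One may therefore hope that suitable weights make the exact method efficient, at the cost of one linear program per iteration.

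We show that they do not. Throughout, all level functions are kept, and none is rescaled after it has been added.

(a) For every deterministic rule for the weights, the starting point, and the ties, there is a Lipschitz quasiconvex function on the unit cube which requires $2^{c\sqrt n}$ iterations to reach a fixed accuracy (Theorem 4.1). For these problems $M^2d^2\epsilon^{-2}=O(\sqrt n)$, so the count is exponential in the bound for the projected method.

(b) If a ball containing the level sets and the target accuracy are known, a nonaffine level function formed from the same first-order information gives the exact method a bound of order $\epsilon^{-2}$, independent of the dimension (Theorem 5.1). On the problems in (a), it needs $O(\sqrt n)$ iterations.

(c) Suitable affine level functions give linear convergence on Lipschitz problems in every fixed dimension (Theorem 5.2). Thus, the obstruction in (a) is the dimension.

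The closest earlier lower bounds known to us are the exponential examples for Kelley's method; see Ref. 7, Section 3.3.2. They concern one fixed model, and the example in Ref. 7 uses an unfavorable choice among its minimizers. We know of no earlier bound that holds for all weights and all choices of minimizers. Our bound is not a consequence of information-based complexity, since the center of gravity method solves the same problems with $O(n)$ oracle calls (Ref. 8). The proof borrows the resisting oracle from Ref. 8, the idea of a binary counter in a linear program from Klee and Minty (Ref. 9), and nearly disjoint set systems of the kind used by Nisan and Wigderson (Ref. 10).

We write $\|\cdot\|$ for the Euclidean norm and $T_f(\alpha)=\{x:f(x)<\alpha\}$. A linear form is identified with its coefficient vector, so that $g(x)=\langle g,x\rangle$.

Section 2 describes the methods under study. Section 3 analyzes a family of linear programs. Section 4 uses this family to prove the lower bound, and Section 5 contains the two upper bounds.

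## 2. Level Functions and Scaling Rules

Let $f:\mathbb R^n\to\mathbb R$ be continuous and quasiconvex, and let $C$ be a nonempty compact convex set. We denote by $f^*$ the minimum of $f$ over $C$ and by $x^*$ a minimizer.

**Definition 2.1.** See Ref. 1. A convex function $\sigma:\mathbb R^n\to\mathbb R$ is a level function of $f$ at $x$ if $\sigma(x)=0$ and $\sigma<0$ on $T_f(f(x))$.

**Algorithm 2.1.** Exact Level Function Method (Ref. 1, Algorithm 3.1).

Step 1. Choose $x_0\in C$ and put $i=0$.

Step 2. Choose a level function $\sigma_{x_i}$ of $f$ at $x_i$, and put
$$\sigma_i=\max_{j\le i}\sigma_{x_j},\qquad x_{i+1}\in\arg\min_{C}\sigma_i,\qquad \Delta(i)=-\sigma_i(x_{i+1}).$$

Step 3. Stop if $\Delta(i)\le0$. Otherwise, increase $i$ by one and return to Step 2.

Following Plastria (Ref. 11), we call $g$ a lower subgradient of $f$ at $x$ if
$$f(y)-f(x)\ge\langle g,y-x\rangle,\qquad\text{for all }y\in T_f(f(x)).\tag{1}$$
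An *oracle* assigns to each $x\in C$ the value $f(x)$ and a lower subgradient $g_x$. It is $M$-bounded if $\|g_x\|\le M$ for all $x\in C$. For every $w>0$,
$$\sigma_x(y)=w\langle g_x,y-x\rangle\tag{2}$$
is a level function at $x$.

**Definition 2.2.** A *scaling rule* is a deterministic implementation of Algorithm 2.1 with level functions of the form (2). It selects $x_0$, the weights $w_i>0$, and the minimizers $x_{i+1}$ as arbitrary functions of $C$ and of the oracle answers received so far.

No limit is placed on the work done by the rule. It may normalize in any norm, use a variable metric, or compute the centroid of the current localization set.

If $f$ is differentiable at $x$ and $g_x=\nabla f(x)\ne0$, then (2) describes all affine level functions at $x$. Indeed, the linear part of such a function is negative on the open half-space $\{v:\langle g_x,v\rangle<0\}$.

## 3. A Family of Linear Programs

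In this section, we construct polytopes whose lexicographic minima behave like a binary counter. The behavior persists over a wide range of right-hand sides, which is needed because the scaling rule will control them.

Fix an integer $H\ge1$, and put
$$N=2^H,\qquad s=20000H,\qquad m=30000s,\qquad \nu=(3H+1)m.$$

**Lemma 3.1.** There are $4^H$ subsets of $\{1,\dots,m\}$ of size $s$, any two of which share at most $s/5000$ elements.

**Proof.** Split $\{1,\dots,m\}$ into $s$ groups of size $30000$. Form each subset by drawing one element from each group, uniformly and independently. Two subsets share at least $4H=s/5000$ elements with probability at most
$$\binom{s}{4H}30000^{-4H}\le(e/6)^{4H}<2^{-4H}.$$
There are fewer than $2^{4H}$ pairs. □

Since $(N+1)(N-1)<4^H$, we can assign a different subset $S^p_\beta$ to each $p\in\{0,\dots,N\}$ and each binary word $\beta$ of length less than $H$, including the empty word $\emptyset$.

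A *block* is a matrix $y\in[0,1]^\nu$ with $m$ columns and $3H+1$ rows. The rows are labeled $0$ and $(k,t)$, where $1\le k\le H$ and $t\in\{0,1,2\}$. The three rows $(k,t)$ form *level* $k$. For a binary word $\beta$ of length $k-1$, define the averages
$$u^p_\emptyset(y)=\frac1s\sum_{\xi\in S^p_\emptyset}y_{0,\xi},\qquad u^p_{\beta t}(y)=\frac1s\sum_{\xi\in S^p_\beta}y_{(k,t),\xi},\quad t=0,1,2.$$
We omit $p$ when it is fixed. Define
$$h_{\beta0}=2u_\emptyset-50(u_\emptyset-u_\beta)-u_{\beta0}-50u_{\beta1}-50u_{\beta2},\tag{3a}$$
$$h_{\beta1}=2u_\emptyset-50(u_\emptyset-u_\beta)-u_{\beta1}-50u_{\beta2}.\tag{3b}$$
This gives a linear form $h_\alpha$ for each of the $2^{H+1}-2$ nonempty binary words $\alpha$ of length at most $H$. We order these words as in a dictionary, with each word preceding its extensions. As a combination of the averages, $h_\alpha$ has coefficients of total absolute value at most $199$, and its negative coefficients total at most $149$ in absolute value.

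A block is *$p$-sparse* if each of its rows vanishes outside some set $S^p_\beta$, which may depend on the row. By Lemma 3.1,
$$0\le u^q_\omega(y)\le1/5000\quad\text{for all }\omega,\text{ if }y\text{ is }p\text{-sparse and }q\ne p.\tag{4}$$
Let $\bar y^p$ be the block whose rows $0$ and $(1,2)$ are the indicator of $S^p_\emptyset$ and whose other rows vanish. It is $p$-sparse, and
$$h^p_\alpha(\bar y^p)=-48,\qquad\text{for all }\alpha.\tag{5}$$

For right-hand sides $b_\alpha\in[-23,+\infty]$, let
$$P_p(b)=\{y\in[0,1]^\nu:h^p_\alpha(y)\le b_\alpha\text{ for all }\alpha\}.$$
Number the entries of a block as $y_1,\dots,y_\nu$, listing the rows in the order
$$0,\ (1,2),\ (1,1),\ (1,0),\ (2,2),\ (2,1),\ (2,0),\ \dots.$$
Put $\varepsilon^p_l=-1$ if entry $l$ lies in row $0$ and in a column of $S^p_\emptyset$, and put $\varepsilon^p_l=1$ otherwise. Let $y^*=y^*(p,b)$ be the point of $P_p(b)$ for which $(\varepsilon^p_1y_1,\dots,\varepsilon^p_\nu y_\nu)$ is lexicographically smallest.

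**Lemma 3.2.** The following statements hold:

(a) $y^*$ is $p$-sparse and $u_\emptyset(y^*)=1$;

(b) if $\alpha$ is a word such that $b_{\alpha'}=+\infty$ for all $\alpha'\ge\alpha$, then $h_{\alpha'}(y^*)\ge1$ for some $\alpha'\le\alpha$.

**Proof.** Suppose that row $0$ and levels $1,\dots,k$ have been chosen so that $u_\emptyset=1$ and the constraints for words of length at most $k$ hold. In every later level $k'$, fill row $(k',2)$ with ones and the other two rows with zeros. Then $h_\alpha\le-48$ for all longer words, so the resulting block is feasible. Consequently, row $0$ of $y^*$ is the indicator of $S_\emptyset$. Moreover, given the earlier levels, level $k$ of $y^*$ is lexicographically smallest subject only to the constraints for words of length $k$.

(a) Call a binary word $\beta$ *live* if $u_\beta(y^*)>1/2$. If $\beta$ is not live, then $h_{\beta0},h_{\beta1}\le-23$ whatever the entries of the next level are, so these two constraints can be ignored.

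We show by induction that there is at most one live word of each length. This is clear for length $0$. If no word of length $k-1$ is live, then level $k$ vanishes and no word of length $k$ is live. If $\beta$ is the only live word of length $k-1$, then the constraints on level $k$ are
$$u_{\beta0}+50u_{\beta1}+50u_{\beta2}\ge\gamma_0,\qquad u_{\beta1}+50u_{\beta2}\ge\gamma_1,\tag{6}$$
where
$$\gamma_t=2-50(1-u_\beta)-b_{\beta t}\le25.$$
Hence, level $k$ vanishes outside the columns $S_\beta$. By Lemma 3.1, only $\beta0$ and $\beta1$ can be live among the words of length $k$. If $\beta1$ is live, then (6) holds with row $(k,0)$ equal to zero, so this row vanishes and $\beta0$ is not live. This completes the induction and proves (a).

(b) We first note a consequence of (6). If $\beta$ is live and $b_{\beta1}=+\infty$, then the second inequality is void and the first can be met by row $(k,1)$ alone. Thus,
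$$b_{\beta1}=+\infty\quad\text{implies}\quad u_{\beta2}(y^*)=0.\tag{7}$$

Assume that $h_{\alpha'}(y^*)<1$ for all $\alpha'\le\alpha$. Let $\beta t$ be a prefix of $\alpha$ of length $k$, possibly $\alpha$ itself, and suppose that $u_\beta=1$ at $y^*$. This is true for $\beta=\emptyset$. We claim that
$$u_{\beta(t+1)}>0\quad\text{and}\quad u_{\beta t}=1.\tag{8}$$

Since $\beta t\le\alpha$, we have
$$2-u_{\beta t}-50\sum_{t'>t}u_{\beta t'}=h_{\beta t}<1.$$
As $u_{\beta t}\le1$, the sum is positive. If $t=1$, this is the first assertion in (8). If $t=0$, then $\beta1>\alpha$, so $b_{\beta1}=+\infty$ and the first assertion follows from (7).

Suppose now that $u_{\beta t}<1$. For small $\theta>0$, decrease a positive entry of row $(k,t+1)$ by $\theta$, and increase an entry of row $(k,t)$ in the columns $S_\beta$ by $50\theta$. If $t=1$, neither left-hand side in (6) decreases. If $t=0$, the first is unchanged and the second inequality is void. The new level is lexicographically smaller, which is impossible. This proves (8).

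By induction, (8) holds for $\beta t=\alpha$. If $t=1$, this contradicts (7). If $t=0$, both inequalities in (6) are void and level $k$ vanishes, which again contradicts (8). □

Next, we replace the lexicographic order by a linear objective. Put
$$B=\nu!\,50^\nu,\qquad\delta=1/(4B),\qquad\phi_p(y)=\sum_{l=1}^\nu\delta^l\varepsilon^p_ly_l.$$
Note that $\|\phi_p\|_1\le2\delta\le\min\{0.01,s^{-1/2}\}$.

**Lemma 3.3.** Let $\theta_1,\dots,\theta_\nu\in[1/2,3/2]$. Then $y^*$ is the unique minimizer of $\sum_l\theta_l\delta^l\varepsilon^p_ly_l$ over $P_p(b)$.

**Proof.** If $v\ne0$ is a feasible direction at $y^*$, then its first nonzero entry satisfies $\varepsilon^p_lv_l>0$. Thus, the cone of feasible directions is pointed and is generated by its extreme rays.

The forms $sh_\alpha$ have integer coefficients of absolute value at most $50$. By Cramer's rule, each extreme ray has an integer generator $v$ with $\|v\|_\infty\le B$. If its first nonzero entry has index $l$, the objective at $v$ is at least
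$$\delta^l\Big[\frac12-\frac32\,\frac{B\delta}{1-\delta}\Big]>0.$$
Hence, the objective is positive on every nonzero feasible direction. □

## 4. Lower Bound for Affine Level Functions

The weight of a cut determines how far past it the later iterates are pushed. While the pushes are short, our oracle leads the iterates through the counter of Section 3. If the rule makes a push long enough to skip the counter, the oracle forces $\Delta(i)$ down until the older cuts lose their influence. It then starts a new counter on nearly disjoint coordinates. Each counter has at least $N$ steps and there are $N$ counters, so the oracle lasts for $N$ iterations in either case.

**4.1. Separation Procedure.** Let $n\ge2\nu$ and $C=[0,1]^n$. By reflecting coordinates, we may assume that all coordinates of $x_0$ are at least $1/2$. We regard the first $2\nu$ coordinates as two blocks; the others play no role. Let $x^{[p]}$ denote the block of $x$ with index $p\bmod2$.

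The procedure works in rounds $p=0,1,\dots$. In round $p$, to *answer with* a linear form $\psi$ at $x_i$ means to return
$$g_i(x)=\psi(x^{[p]})+\phi_{p+1}(x^{[p+1]}).\tag{9}$$

**Algorithm 4.1.** Separation Procedure. Begin in the closing phase of round $0$. Examine each point $x_i$ in the current phase of the current round $p$.

*Counting phase.* Let $\alpha$ be the first word such that $h^p_\alpha$ has not yet been used as an answer. If $h^p_{\alpha'}(x_i^{[p]})\ge1$ for some $\alpha'\le\alpha$, answer with the first such form. Otherwise, pass to the closing phase of round $p$ and examine $x_i$ there.

*Closing phase.* If $1500u^p_\omega(x_i^{[p]})\ge1$ for some $\omega$, answer with $1500u^p_\omega$, taking the first such $\omega$ in a fixed order. Otherwise, end round $p$, pass to the counting phase of round $p+1$, and examine $x_i$ there.

The words used in a counting phase always form an initial segment of the dictionary order. Every answer satisfies
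$$g_i(x_i)\ge0.99,\qquad\|g_i\|_1\le1501,\qquad\|g_i\|\le1501s^{-1/2}.\tag{10}$$

Consider any run of Algorithm 2.1 in which
$$\sigma_{x_j}(y)=w_j[g_j(y)-g_j(x_j)],$$
with arbitrary weights $w_j>0$ and arbitrary minimizers. Put
$$a_j=w_jg_j(x_j)=-\sigma_{x_j}(0)>0.$$
Then $\Delta(i)\ge\min_{j\le i}a_j>0$, so the algorithm does not stop. Also, $\Delta(i)$ is nonincreasing. Let $J_q$ be the set of indices answered in round $q$, and let $A_q=\min_{j\in J_q}a_j$.

When $x_i$ is examined, define for $j<i$
$$r_j=g_j(x_j)-\Delta(i-1)/w_j=g_j(x_j)\,[1-\Delta(i-1)/a_j].\tag{11}$$
Each $r_j$ is nondecreasing in $i$. Since $x_i$ minimizes $\sigma_{i-1}$, we have
$$g_j(x_i)\le r_j,\qquad j<i,\tag{12}$$
and no point of $C$ satisfies all these inequalities strictly. By the minimax theorem, there are $\mu_j\ge0$ with sum $1$ such that
$$\sum_{j<i}\mu_j[g_j(x)-r_j]\ge0,\qquad\text{for all }x\in C.\tag{13}$$

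**Lemma 4.1.** If round $q$ ends at or before the examination of $x_i$, then
$$r_j\ge-0.11\quad\text{and}\quad\Delta(i-1)\le2a_j,\qquad\text{for all }j\in J_q.$$

**Proof.** At the point where the round ends, all averages $u^q_\omega$ lie in $[0,1/1500)$. Each form $\psi$ used in the round is therefore at least $-149/1500$ there, and so $g_j\ge-0.11$. By (12) and monotonicity, $r_j\ge-0.11$ from then on. By (10) and (11),
$$\Delta(i-1)/a_j\le1+0.11/0.99\le2.\qquad\square$$

The next lemma shows that a counting phase can be ended only by a small weight.

**Lemma 4.2.** Let $i<N$, and let $x_i$ be examined in the counting phase of round $p\ge1$. Assume that:

(a) $J_0,\dots,J_{p-1}$ are nonempty, and $A_q\le A_{q-1}/5$ for $1\le q<p$;

(b) $a_j>A_{p-1}/5$ for every $j<i$ in $J_p$.

Then the counting phase answers at $x_i$, and $g_i(x_i)\le2.01$.

**Proof.** The assumptions also held at the earlier points of this phase. By induction, we may therefore assume that $g_j(x_j)\le2.01$ for all $j<i$ in $J_p$.

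Call an index *old* if it belongs to a round $q\le p-2$. By Lemma 4.1, $\Delta(i-1)\le2A_{p-1}$. By (a), every old index has $a_j\ge5A_{p-1}$. Using (b), (11), and Lemma 4.1, we obtain
$$r_j\ge\begin{cases}-18.09,&j\in J_p,\\-0.11,&j\in J_{p-1},\\0.59,&j\text{ old}.\end{cases}\tag{14}$$
Write a point of $C$ as $(y,z)$, where $y=x^{[p]}$ and $z=x^{[p+1]}$, and let $x_i=(\hat y,\hat z)$. We apply (13) at two points.

First, take $x=(\bar y^p,0)$. There, the following bounds hold:

- $g_j(x)=-48$ for $j\in J_p$, by (5);
- $g_j(x)\le0.01$ for $j\in J_{p-1}$;
- $g_j(x)\le0.31$ for old $j$, by (4).

Let $\mu'=\sum_{j\in J_{p-1}}\mu_j$. From (13) and (14),
$$0.12\mu'-0.28(1-\mu')\ge0.$$
Thus, $\mu'\ge0.7$, and the old indices have total multiplier at most $\mu'/2$.

Next, let $b_\alpha$ be the minimum of $r_j-\phi_{p+1}(\hat z)$ over the indices $j\in J_p$ answered with $h^p_\alpha$. Put $b_\alpha=+\infty$ if there is no such index. By (14), $b_\alpha\ge-23$. By (12), $\hat y\in P_p(b)$. Let $y^*=y^*(p,b)$, and take $x=(y^*,\hat z)$. We distinguish three cases.

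- If $j\in J_p$, then $g_j(x)\le r_j$, since $y^*\in P_p(b)$.
- If $j\in J_q$, where $q<p$ has the same parity as $p$, then $j$ is old. By Lemma 3.2(a), (4), and (14), $g_j(x)\le0.31<r_j$.
- If $j\in J_q$, where $q$ has the opposite parity, then (9) and (12) give
$$g_j(x)-r_j\le g_j(x)-g_j(x_i)=\phi_{q+1}(y^*-\hat y).$$

Let $\Phi$ be the sum of the forms $\mu_j\phi_{q+1}$ over the indices in the third case. By (13),
$$\Phi(y^*)\ge\Phi(\hat y).$$
Round $p-1$ contributes $\mu'\phi_p$ to $\Phi$. The other contributions have total multiplier at most $\mu'/2$, and the $l$th coefficient of every $\phi_{q+1}$ is $\pm\delta^l$. Hence, $\Phi/\mu'$ is an objective of the form considered in Lemma 3.3. It follows that $\hat y=y^*$.

Fewer than $N\le2^{H+1}-2$ words have been used, so the first unused word $\alpha$ exists. Moreover, $b_{\alpha'}=+\infty$ for all $\alpha'\ge\alpha$. By Lemma 3.2(b), the counting phase answers. Finally, $u_\emptyset(\hat y)=1$ and (3) show that every $h_{\alpha'}(\hat y)$ is at most $2$. Thus, $g_i(x_i)\le2.01$. □

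**Proposition 4.1.** For all choices of the starting point, the weights, and the minimizers, Algorithm 4.1 answers at $x_0,\dots,x_{N-1}$. Each answer strictly separates the current point from the cube $[0,1/2000]^n$, in the reflected coordinates.

**Proof.** Round $0$ answers at $x_0$, since $u^0_\emptyset(x_0^{[0]})\ge1/2$. We argue by induction on $p$. Suppose that assumption (a) of Lemma 4.2 holds when round $p$ begins. Then assumption (b) is vacuous, so the round answers at its first point.

By the same lemma, its counting phase can end at a point $x_i$ with $i<N$ only after some $j\in J_p$ has received $a_j\le A_{p-1}/5$. Hence, $A_p\le A_{p-1}/5$ if the round ends, and assumption (a) holds for round $p+1$.

Thus, every $x_i$ with $i<N$ is answered in a round $p\le i$, and only the forms defined in Section 3 are needed. On the small cube, (10) gives
$$g_i\le1501/2000<0.99\le g_i(x_i).\qquad\square$$

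The procedure remembers the earlier points, but it never sees the weights. Proposition 4.1 therefore holds even if the weights are random, or are chosen with full knowledge of the procedure and of the small cube. Note also that the vectors $g_i$ have encoding length polynomial in $n$.

**4.2. Objective Function.** It remains to find a quasiconvex function which is consistent with the answers. Let $o$ denote the center of $C=[0,1]^n$.

**Theorem 4.1.** There are absolute constants $c,\kappa,n_0>0$ with the following property. Let $n\ge n_0$ and $M=\kappa n^{-1/4}$. For every scaling rule on $C=[0,1]^n$, there exist a quasiconvex function $f$ and an $M$-bounded oracle for $f$ such that:

(a) $|f(x)-f(y)|\le\min\{\|x-y\|_\infty,\,M\|x-y\|\}$, for all $x,y\in\mathbb R^n$;

(b) $f(y)\ge\max_Cf$, whenever $\|y-o\|\ge\sqrt n$;

(c) the rule generates $x_i$ for all $i<2^{c\sqrt n}$, and these iterates satisfy
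$$f(x_i)-f^*>1/2000.$$

If the rule uses function values only by comparing them with one another, then $f$ can also be chosen affine in a neighborhood of each of these iterates, with $g_{x_i}=\nabla f(x_i)\ne0$.

**Proof.** Take the largest $H$ for which $2\nu\le n$. Since $\nu$ is of order $H^2$, there are absolute constants such that $H\ge c\sqrt n$ and $s^{-1/2}\le\kappa n^{-1/4}$ for $n\ge n_0$.

Run the rule for $N$ iterations. At $x_i$, supply the vector $\hat g_i=g_i/1501$, where $g_i$ is given by Algorithm 4.1. In the general case, report the value $0$ each time. For a rule that only compares values, report that each value is smaller than all earlier ones. Since $\Delta(i-1)>0$, we have
$$\hat g_j(x_i-x_j)<0,\qquad j<i<N.\tag{15}$$
In particular, these iterates are distinct.

For $\eta\in[0,1/4]$, define
$$F_j(y)=-2j\eta+\min\{\hat g_j(y-x_j),\eta\},\qquad\chi(y)=\|y-o\|/\sqrt n-3/4,$$
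$$f=\max\{\chi,F_0,\dots,F_{N-1}\}.$$
Each term is quasiconvex, hence so is $f$. Part (a) follows from (10). On $C$, we have $\chi\le-1/4$ and $f\le\eta$, while $\chi(y)\ge1/4$ for $\|y-o\|\ge\sqrt n$. This proves (b).

Suppose that $f(x)=F_j(x)$ and $f(y)<f(x)$. Then $F_j(y)<F_j(x)$, so the minimum in $F_j(y)$ is attained by the affine term. Therefore,
$$f(y)-f(x)\ge F_j(y)-F_j(x)\ge\hat g_j(y-x).$$
Thus, $\hat g_j$ is a lower subgradient wherever $F_j$ attains the maximum. Where $\chi$ attains the maximum, any subgradient of $\chi$ is a lower subgradient. This provides an $M$-bounded oracle.

In the general case, take $\eta=0$. Then $f(x_i)=F_i(x_i)=0$, so the oracle may return $\hat g_i$ at $x_i$, and it reproduces the run.

For a rule that only compares values, take $\eta>0$ small. At $x_i$, the terms $F_j$ with $j>i$ are at most $-(2i+1)\eta$. By (15), the terms with $j<i$ are less than $-2i\eta$ if $\eta$ is small enough, and the same is true of $\chi$. Hence,
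$$f(y)=-2i\eta+\hat g_i(y-x_i)$$
near $x_i$. The values are strictly decreasing, so the run is again reproduced.

Finally, (10) gives $f(0)\le-0.99/1501$ in the reflected coordinates. Thus,
$$f(x_i)-f^*\ge0.99/1501-2N\eta>1/2000$$
for $\eta=0$ and for all sufficiently small $\eta>0$. This proves (c). □

In the last assertion of the theorem, every affine level function at $x_i$ has the form (2). The lower bound is then a property of affine level functions themselves, and not of the particular vectors returned by the oracle.

## 5. Upper Bounds

**5.1. Nonaffine Level Functions.** We now show that a small amount of curvature removes the obstruction. The construction is related to the quadratic stabilization used in level methods (Ref. 3) and in the proximal Chebyshev center method (Ref. 12). Here the curvature is part of the level function, so Algorithm 2.1 is unchanged.

**Theorem 5.1.** Assume that $C$ lies in the ball with center $o$ and radius $R$, and that $f(y)\ge\max_Cf$ whenever $\|y-o\|\ge2R$. Let an $M$-bounded oracle and $\epsilon>0$ be given. For $x\in C$, define
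$$\sigma_x(y)=\max\{\langle g_x,y-x\rangle,\,Q(y)\},\qquad Q(y)=\frac\epsilon8\Big[\frac{\|y-o\|^2}{R^2}-4\Big].\tag{16}$$
Then $\sigma_x$ is a level function at $x$. With these level functions, Algorithm 2.1 generates an iterate with $f(x_i)-f^*\le\epsilon$ for some
$$i\le9M^2R^2\epsilon^{-2}+1.$$

**Proof.** On $C$, we have $-\epsilon/2\le Q\le-3\epsilon/8$, so $\sigma_x(x)=0$. If $f(y)<f(x)$, then $\|y-o\|<2R$ and both terms in (16) are negative. Hence, $\sigma_x$ is a level function.

Suppose that $x_0,\dots,x_k$ all have error greater than $\epsilon$. For $i\le k$, put
$$\ell_i(y)=\max_{j\le i}\langle g_{x_j},y-x_j\rangle.$$
By (1), $\ell_i(x^*)<-\epsilon$. Since $\sigma_i=\max\{Q,\ell_i\}$, it follows that
$$3\epsilon/8\le\Delta(i)\le\epsilon/2.\tag{17}$$

By the minimax theorem, there is $\theta\in[0,1]$ such that
$$\theta Q+(1-\theta)\ell_i\ge-\Delta(i)\quad\text{on }C,$$
with equality at $x_{i+1}$. Evaluating at $x^*$ gives $-3\theta/8-(1-\theta)\ge-1/2$, that is, $\theta\ge4/5$. The left-hand side above is therefore strongly convex, and it is at most $\sigma_{i+1}$. Thus, for $i<k$,
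$$\Delta(i)-\Delta(i+1)\ge\frac{\epsilon}{10R^2}\|x_{i+2}-x_{i+1}\|^2.$$
Moreover,
$$M\|x_{i+2}-x_{i+1}\|\ge\langle g_{x_{i+1}},x_{i+1}-x_{i+2}\rangle\ge\Delta(i+1)\ge3\epsilon/8.$$
Summing over $i<k$ and using (17), we obtain
$$k\,\frac{9\epsilon^3}{640M^2R^2}\le\frac\epsilon8.$$
Hence, $k<9M^2R^2\epsilon^{-2}$. □

For the problems in Theorem 4.1, we may take $R=\sqrt n/2$, $M=\kappa n^{-1/4}$, and $\epsilon=1/2000$. The level functions (16) then need $O(\sqrt n)$ iterations, whereas every scaling rule needs $2^{c\sqrt n}$ iterations on one of these problems.

**5.2. Affine Level Functions in Fixed Dimension.** The next result shows that the dimension must grow in Theorem 4.1.

**Theorem 5.2.** Let $C$ have nonempty interior and diameter $d$. There is a scaling rule, using no function values, with the following property. For every $M$-Lipschitz quasiconvex function $f$, every oracle, and every $\epsilon\in(0,Md)$, the rule generates an iterate with $f(x_i)-f^*\le\epsilon$ for some
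$$i\le80^n\,[\,n\ln(Md/\epsilon)+1\,].$$

**Proof.** We consider the run while all errors exceed $\epsilon$. Then $g_{x_j}\ne0$ by (1). Also, all level functions are negative on the set $x^*+(\epsilon/Md)(C-x^*)$, so the algorithm does not stop.

The rule works in stages. At the start of a stage, let $P$ be the set of points of $C$ at which all existing level functions are nonpositive. All iterates of the stage lie in $P$. We use the classical averaging identity (Ref. 13)
$$\int_P\operatorname{vol}\big(P\cap(2z-P)\big)\,dz=2^{-n}(\operatorname{vol}P)^2.$$
It yields a point $z$ for which the symmetric body $S=(P-z)\cap(z-P)$ has volume at least $2^{-n}\operatorname{vol}P$. This point is interior to $P$, so there is $\tau>0$ such that all existing level functions are at most $-\tau$ at $z$.

During the stage, put
$$\rho_j=\max_{v\in S}\langle g_{x_j},v\rangle,\qquad w_j=2\tau/\rho_j.$$
End the stage with the first $j$ for which $\langle g_{x_j},x_j-z\rangle<\rho_j/2$.

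If $j<l$ belong to the stage, then $\sigma_{l-1}(z)\le-\tau$. Hence, $\sigma_{x_j}(x_l)\le-\tau$, that is,
$$\langle g_{x_j},x_j-x_l\rangle\ge\rho_j/2.$$
The sets $x_j+S/4$ therefore have disjoint interiors. They lie in $z+(5/4)(P-z)$, so the stage has at most $10^n$ iterations.

Let $j$ be the last index of the stage, and let $v\in S$ attain $\rho_j$. Then $\sigma_{x_j}$ is positive on $z+3v/4+S/4$. This subset of $P$ has volume at least $8^{-n}\operatorname{vol}P$. After $k$ completed stages, we therefore have
$$(1-8^{-n})^k\ge(\epsilon/Md)^n.$$
Thus, $k\le8^nn\ln(Md/\epsilon)$, and the bound follows. □

At fixed accuracy, the worst-case complexity of the best scaling rule on the cube thus lies between $2^{c\sqrt n}$ and $2^{O(n)}$, for functions that are 1-Lipschitz in the maximum norm. We have not determined the correct exponent, and the constants in Section 3 are far too large to predict behavior in small dimensions. The function in Theorem 4.1 is quasiconvex and depends on the rule. The theorem does not cover convex objectives, randomized rules on a fixed objective, or methods that drop or rescale earlier level functions.

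## References

1. Xu, H., *Level Function Method for Quasiconvex Programming*, Journal of Optimization Theory and Applications, Vol. 108, pp. 407–437, 2001.
2. Kelley, J. E., *The Cutting-Plane Method for Solving Convex Programs*, Journal of the Society for Industrial and Applied Mathematics, Vol. 8, pp. 703–712, 1960.
3. Lemaréchal, C., Nemirovskii, A., and Nesterov, Y., *New Variants of Bundle Methods*, Mathematical Programming, Vol. 69, pp. 111–147, 1995.
4. Nemhauser, G. L., and Widhelm, W. B., *A Modified Linear Program for Columnar Methods in Mathematical Programming*, Operations Research, Vol. 19, pp. 1051–1060, 1971.
5. Elzinga, J., and Moore, T. G., *A Central Cutting Plane Algorithm for the Convex Programming Problem*, Mathematical Programming, Vol. 8, pp. 134–145, 1975.
6. Mehrotra, S., and Papp, D., *A Cutting Surface Algorithm for Semi-Infinite Convex Programming with an Application to Moment Robust Optimization*, SIAM Journal on Optimization, Vol. 24, pp. 1670–1697, 2014.
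7. Nesterov, Y., *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.
8. Nemirovskii, A. S., and Yudin, D. B., *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.
9. Klee, V., and Minty, G. J., *How Good Is the Simplex Algorithm?*, Inequalities III, Academic Press, New York, pp. 159–175, 1972.
10. Nisan, N., and Wigderson, A., *Hardness vs Randomness*, Journal of Computer and System Sciences, Vol. 49, pp. 149–167, 1994.
11. Plastria, F., *Lower Subdifferentiable Functions and Their Minimization by Cutting Planes*, Journal of Optimization Theory and Applications, Vol. 46, pp. 37–53, 1985.
12. Ouorou, A., *A Proximal Cutting Plane Method Using Chebychev Center for Nonsmooth Convex Optimization*, Mathematical Programming, Vol. 119, pp. 239–271, 2009.
13. Stein, S., *The Symmetry Function in a Convex Body*, Pacific Journal of Mathematics, Vol. 6, pp. 145–148, 1956.
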